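\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\numberwithin{equation}{section}

\title{Finite-sample valid conditional independence tests for learning graphs from Gaussian time series with arbitrary serial dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms that learn graphs from multivariate time series (MTS) test many hypotheses of conditional independence on overlapping windows of the data. The usual calibrations of these tests are asymptotic and require the serial dependence to die out. We show that for stationary Gaussian series this requirement can be dropped. Given $m\ge1$ replicates of length $n$, we construct tests of zero partial correlation whose familywise error is at most $\alpha$ for all $m$, all $n$ and every centered stationary Gaussian process. No mixing condition, bound on the spectrum, model order or exogeneity is assumed. The same tests are consistent for every ergodic process. Whenever the autocovariances are square summable, they have the same first-order critical values as the composite likelihood ratio test with a known scaling factor. We also determine when such validity has a price. For fixed $m$ and $\alpha=n^{-\gamma}$, it costs nothing to first order if $\gamma<m/4$, the smallest detectable partial correlation is $n^{2\gamma/m-1+o(1)}$ if $m/4\le\gamma<m/2$, and every valid test is powerless if $\gamma>m/2$. This price is paid once for a whole family of tests. As a consequence, the data themselves can certify that the sample was large enough to learn a local directed acyclic graph with a given minimum signal strength.
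\end{abstract}

\section{Introduction}

Time course experiments in genomics follow many genes over time in a limited number of replicates. A common aim is to recover a directed acyclic graph (DAG) that describes how the genes regulate one another. Constraint-based methods do this through a sequence of conditional independence tests [Spirtes, Glymour and Scheines (2000)], so their output is only as reliable as the calibration of those tests.

Deng, Geng and Li (2013) proposed the tsPCD-PCD algorithm for learning the part of such a graph that surrounds a target variable. Their tests treat overlapping windows of the series as observations. For Gaussian data, the resulting composite likelihood ratio test (CLRT) statistic is asymptotically $\lambda\chi^2_1$ under the null hypothesis, where $\lambda$ depends on the serial dependence and has to be estimated. They established this for long series and, separately, for many replicates. Their stated motivation was valid testing in small samples, and they left open how to tell whether a sample is large enough for the many tests that the algorithm performs.

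The calibration problem goes back to the nonsense correlations of Yule (1926). The factor $\lambda$ is given by a formula of the type introduced by Bartlett (1935), and it is usually estimated with a lag window [Newey and West (1987), Andrews (1991)]. Later work on causal discovery improves calibration by conditioning on lagged parents [Runge (2020)] or develops tests under a weak dependence assumption [Shi and Shah (2026)]. There are good reasons to expect that some restriction on the dependence is unavoidable. Estimating a long-run variance is an ill-posed problem [P\"otscher (2002)], and standard autocorrelation robust tests can have size one [Preinerstorfer and P\"otscher (2016), P\"otscher and Preinerstorfer (2019)]. Optimal robust procedures therefore start from a prior bound on the persistence or on the shape of the spectrum [M\"uller (2014), Dou (2024)].

Finite-sample guarantees under unrestricted stationary dependence are known for stronger null hypotheses. Harris (2020) and Yuan and Shou (2024) use time shifts to test whether two entire series are independent. Under conditions on the design, P\"otscher and Preinerstorfer (2018) obtain worst-case critical values for a regression with arbitrary stationary Gaussian errors, when the regressors are fixed or independent of the entire error process. Neither setting covers the hypotheses of graph learning. There, two variables are conditionally independent at one pair of time points, while the two series may drive each other at other lags.

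In this paper, we show that for Gaussian series these hypotheses can be tested at a guaranteed level with no assumption on the dynamics beyond stationarity, and with no first-order loss against the CLRT. To our knowledge, no earlier test has both properties. We also find the range of significance levels in which this is possible. The range is governed by the number of replicates, so replicates and time points are not interchangeable.

The reason that the negative results can be avoided is that a Gaussian process cannot hide its memory. If the process has a persistent component, the periodogram has a peak at the corresponding frequency unless $m$ independent Gaussian amplitudes all happen to be small. Moreover, the bias of a lag-window estimate of $\lambda$ is controlled by a sum of squared autocovariances, and this sum can be bounded from the data over all lags at once. Several ingredients have precedents. Xiao and Wu (2012) relate the norm of an autocovariance matrix to the periodogram, and Milh{\o}j (1981) uses the integrated squared periodogram in a test of fit. Berger and Boos (1994) spend part of the level on a confidence set for a nuisance parameter, and Hsu, Kontorovich and Szepesv\'ari (2015) give empirical bounds on the mixing time of a finite reversible Markov chain. Romano and Wolf (2000) combine finite-sample validity with efficiency for the mean of bounded independent observations.

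Section~\ref{sec:test} defines the tests and states their validity. Section~\ref{sec:power} studies their power and gives lower bounds for all valid tests. Section~\ref{sec:dag} applies the results to local DAG learning, and Section~\ref{sec:disc} discusses limitations. The proofs are collected in the Appendix.

\section{Tests for conditional independence under arbitrary serial dependence}\label{sec:test}

\subsection{Model, data and notation}

Let $(\vX_t)_{t\in\mathbb Z}$ be a centered stationary Gaussian process in $\mathbb R^p$. Fix $q\ge0$. For each of $m$ independent copies of the process we observe the windows $(\vX_{t-q}',\ldots,\vX_t')'$, $t=1,\ldots,n$. Put $N=mn$. The process need not be autoregressive or ergodic, and it need not have a spectral density. If the replicates share an unknown mean, which may vary with time in any way, then $m$ orthonormal contrasts of $m+1$ replicates are independent centered copies. Two replicates are therefore enough to remove any trend.

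A \emph{tuple} $\tau$ is an ordered list of at least two and at most $d$ distinct coordinates of the window. It defines a stationary series $Z_t=(S_t',U_t,V_t)'$, where $S_t$ may be empty, and a hypothesis
\[
H_\tau:\quad U_t\perp V_t\mid S_t .
\]
We consider a family $\cT$ of $K\ge1$ tuples, fixed in advance, and assume that $\Gamma=\E Z_tZ_t'$ is nonsingular for each of them. The subscript $\tau$ is omitted when only one tuple is involved. The subscripts $U$ and $V$ refer to its last two coordinates.

Let $\hat\Gamma=N^{-1}\sum_{j,t}Z_t^{(j)}Z_t^{(j)\prime}$, where $j$ indexes the replicates. Write $\Gamma=FF'$ and $\hat\Gamma=\hat F\hat F'$, with $F$ and $\hat F$ lower triangular with positive diagonals. The coefficient of $U_t$ in the regression of $V_t$ on $(S_t,U_t)$ is $\beta=F_{VU}/F_{UU}$. The partial correlation $\rho$ of $U_t$ and $V_t$ given $S_t$ satisfies $\rho/\sqrt{1-\rho^2}=F_{VU}/F_{VV}$. Thus $H_\tau$ says that $\beta=0$, or equivalently that $\rho=0$. Define $\hat\beta$ and $\hat\rho$ from $\hat F$ in the same way, and put
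\[
\hat t=\frac{\hat\rho}{\sqrt{1-\hat\rho^2}},\qquad T=(\hat\beta-\beta)\frac{\hat F_{UU}}{\hat F_{VV}} .
\]
Under $H_\tau$ we have $T=\hat t$.

Let $\xi_t=F^{-1}Z_t$ be the standardized series. For $|h|<n$ define
\[
b_h=1-\frac{|h|}{n},\qquad G(h)=\frac1N\sum_{j=1}^m\ \sum_{t:\,1\le t,\,t+h\le n}\xi^{(j)}_{t+h}\xi_t^{(j)\prime}.
\]
With $R(h)=\E\xi_{t+h}\xi_t'$, we have $R(0)=I$ and $\E G(h)=b_hR(h)$. Let $\hat G(h)$ be the observable version of $G(h)$, computed from $\hat F^{-1}Z_t$.

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\op}$ for the operator norm. For a square matrix $Y$, put
\[
\|Y\|_m^2=\|Y\|^2+\frac{|\tr Y|^2}{m},\qquad \psi(Y)=Y_{UU}Y_{VV}+Y_{UV}Y_{VU}.
\]
Finally, $\bar\Phi$ is the standard normal upper tail probability, $a_+=\max(a,0)$ and $a\wedge b=\min(a,b)$.

\subsection{A brief review of the composite likelihood ratio test}

For Gaussian data the CLRT statistic is $G^2_{\mathrm{CLRT}}=N\log(1+\hat t^{\,2})$. Its scaling factor, and a lag-window estimate of that factor, are
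\begin{equation}\label{eq:lambda}
\lambda=N\Var G_{VU}(0)=\sum_{|h|<n}b_h\,\psi\{R(h)\},\qquad
\hat\lambda=\sum_{|h|\le L}b_h^{-1}\psi\{\hat G(h)\}.
\end{equation}
Throughout, $L=\min(n-1,\lfloor N^{1/4}\rfloor)$. Fix $\alpha\in(0,1/2]$ and define $z$ by $2K\bar\Phi(z)=\alpha$. If $\lambda$ were known, the CLRT with a Bonferroni correction would, to first order, reject when
\begin{equation}\label{eq:oracle}
|\hat t|>z\sqrt{\lambda/N}.
\end{equation}
This rule is our benchmark.

\subsection{The proposed tests}

We add an observable penalty to $\hat\lambda^{1/2}$. It is built from two diagnostics. The first measures the dependence left outside the lag window:
\[
\hat A^2=\sum_{|h|<n}\|\hat G(h)\|^2,\qquad
\hat B^2=\sum_{|h|\le L}\|\hat G(h)\|_m^2,\qquad
\hat D=\bigl(1-\hat B^2/\hat A^2\bigr)_+ .
\]
The trace term in $\hat B^2$ offsets the sampling noise that accumulates in $\hat A^2$. The second diagnostic is the highest periodogram peak in the whole family, suitably rescaled:
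\[
\hat M=\max_{\tau\in\cT}\max_\omega\Bigl\|\sum_{|h|<n}\hat G_\tau(h)e^{-\mathrm ih\omega}\Bigr\|_{\op},\qquad
\hat k=\frac{\ell^3\bigl(\alpha^{-2/m}\hat M+\sqrt L\bigr)}{\sqrt N},\qquad \ell=\log\frac{9K}{\alpha}.
\]
For a constant $C_0$, the critical value is
\begin{equation}\label{eq:w}
w_\tau=\frac{z}{\sqrt N}\Bigl[(\hat\lambda_\tau)_+^{1/2}+C_0\bigl\{\hat k+\hat A_\tau(\hat k\wedge1)^{1/16}+\hat A_\tau\hat D_\tau^{1/4}\bigr\}\Bigr].
\end{equation}
We reject $H_\tau$ when $|\hat t_\tau|>w_\tau$. The corresponding confidence interval for $\beta$ is $\hat\beta\pm w\hat F_{VV}/\hat F_{UU}$. If some $\hat\Gamma_\tau$ is singular, or if $C_0(1+\hat k)>\sqrt N$, we set every $w_\tau=\infty$. In that case nothing is rejected and every interval is the real line.

\begin{theorem}\label{thm:valid}
There is a constant $C_0$, depending only on $d$, with the following property. For all $m,n\ge1$, all $\alpha\in(0,1/2]$, every family $\cT$ and every centered stationary Gaussian process with nonsingular $\Gamma_\tau$, with probability at least $1-\alpha$ both of the following hold.
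\begin{enumerate}
\item[(a)] Every interval covers its coefficient $\beta_\tau$. In particular, no true $H_\tau$ is rejected.
\item[(b)] Every $H_\tau$ that is not rejected has $|\rho_\tau|\le3w_\tau$.
\end{enumerate}
\end{theorem}

From now on $C_0$ is this constant.

\subsection{An illustrative example}\label{sec:example}

Fix $m$ and put $a=N^{-1/3}$. Let the $Y_t^{(j)}$ be independent centered bivariate normal vectors with unit variances and correlation $a$. Let $g_1,\ldots,g_m$ be further independent standard normal variables, and set
\[
(U_t^{(j)},V_t^{(j)})'=Y_t^{(j)}+\sqrt a\,g_j\,(1,-1)'.
\]
This process is stationary, and $U_t$ is independent of $V_t$. However,
\[
\hat\Gamma_{UV}=a\Bigl(1-\frac1m\sum_jg_j^2\Bigr)+O_P(N^{-1/2}).
\]
The sample autocovariances at lags $1\le|h|\le L$ have mean square $O(a^2+1/N)$, so $\hat\lambda\to1$ in probability. Hence $G^2_{\mathrm{CLRT}}/\hat\lambda\to\infty$, and the rescaled CLRT rejects a true hypothesis with probability tending to one. Requiring ergodicity does not help, because each $g_j$ can be replaced by an AR(1) series with coefficient close enough to one.

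The persistent component is too weak to be seen within the lag window. It does produce a periodogram peak of order $na$ at frequency zero, and $\hat k$ responds to this peak. The peak is absent only when all the $g_j$ are small. Allowing for that possibility is the purpose of the factor $\alpha^{-2/m}$.

\section{Power of the tests and the role of replicates}\label{sec:power}

\subsection{Comparison with the test that knows the scaling factor}

Let $\Delta^2=\max_{\tau\in\cT}\E\|G_\tau(0)-I\|^2$. This is the actual mean squared error of the standardized sample covariance matrices, which is unknown to the analyst.

\begin{theorem}\label{thm:power}
Let $d$ be fixed and let $N=mn\to\infty$ in any manner.
\begin{enumerate}
\item[(a)] Fix $\alpha$ and $K$, and allow the process to change with $N$. If $\Delta\to0$, then $\max_\tau w_\tau=O_P(\Delta)$. For a fixed family and a fixed ergodic process, $\Delta\to0$ always holds.
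\item[(b)] Fix $\alpha$, $\cT$ and the process, and suppose that $\sum_{h\in\mathbb Z}\|R_\tau(h)\|^2<\infty$ for every $\tau\in\cT$. Then $\sqrt N\,T_\tau$ differs from an $\mathcal N(0,\lambda_\tau)$ variable by $o_P(1)$, and
\[
\sqrt N\,w_\tau=z\sqrt{\lambda_\tau}+o_P(1).
\]
\item[(c)] Allow $\alpha$, $\cT$ and the process to change with $N$. Suppose that $\|R_\tau(h)\|\le r_h$ for a fixed summable sequence $(r_h)$, and that $\log(K/\alpha)=o(N^{1/8})$. Put
\[
\pi_N=\alpha^{-2/m}N^{-1/2}\log^4(NK/\alpha).
\]
If $\pi_N\to0$, then $\max_\tau|\sqrt N\,w_\tau/z-\sqrt{\lambda_\tau}|=o_P(1)$. If only $\pi_N=o(\sqrt N)$, then $\max_\tau w_\tau=O_P\{z(1+\pi_N)/\sqrt N\}$.
\end{enumerate}
\end{theorem}

Part (b) says that the critical value agrees to first order with the benchmark (\ref{eq:oracle}), for long series and for many replicates alike. Its assumption is the classical condition for root-$n$ asymptotic normality of sample covariances [Hannan (1976)]. Part (a) also covers long-memory processes for which the CLRT has no $\lambda\chi^2_1$ limit. There the critical value adapts to the actual rate of the sample covariance. In part (c), the power $2/m$ applies to $1/\alpha$ and not to $K/\alpha$.

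\subsection{Limits for all valid tests}

We next show that the factor $\alpha^{-2/m}$ cannot be avoided. Let $K=1$, and let the tuple consist of variables at one time point. Call a possibly randomized test based on the $Z_t^{(j)}$ \emph{valid} if its rejection probability is at most $\alpha$ under every centered stationary ergodic Gaussian law with $\rho=0$. Let $\mathbb P_\rho$ denote any law under which the $Z_t^{(j)}$ are independent $\mathcal N(0,\Gamma)$ vectors with partial correlation $\rho$.

\begin{theorem}\label{thm:limit}
For all $m$, $n$ and $\alpha$, the power of a valid test at $\mathbb P_\rho$ is at most
\begin{equation}\label{eq:bound}
\alpha\Bigl(1+\frac{2n|\rho|}{1-|\rho|}\Bigr)^{m/2}.
\end{equation}
Now fix $m$, $\gamma>0$ and $\epsilon\in(0,1)$. Let $\alpha=n^{-\gamma}$ and $n\to\infty$, and consider the power at $\mathbb P_{\rho_n}$.
\begin{enumerate}
\item[(a)] Let $\gamma<m/4$. The test (\ref{eq:w}) has power tending to one if $|\rho_n|\ge(1+\epsilon)\sqrt{2\gamma\log n/N}$. Every valid test has power tending to zero if $|\rho_n|\le(1-\epsilon)\sqrt{2\gamma\log n/N}$, even if validity is required only for temporally independent data.
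\item[(b)] Let $m/4\le\gamma<m/2$. The test (\ref{eq:w}) has power tending to one if $|\rho_n|\ge n^{2\gamma/m-1}\log^5n$. Every valid test has power tending to zero if $\rho_n=o(n^{2\gamma/m-1})$.
\item[(c)] Let $\gamma>m/2$. Every valid test has power tending to zero if $\sup_n|\rho_n|<1$.
\end{enumerate}
\end{theorem}

This matters for multiple testing. By (\ref{eq:bound}), a Bonferroni correction of any individually valid tests is powerless against a fixed $\rho$ once $K/n^{m/2}\to\infty$. By Theorem~\ref{thm:power}(c), at a fixed level our procedure attains the usual Bonferroni threshold as long as $\log K=o(N^{1/8})$, even with one replicate. It can do so because all its tests share the diagnostic $\hat M$.

The treatment of the mean and the restriction on the distribution are also needed.

\begin{proposition}\label{prop:need}
\begin{enumerate}
\item[(a)] A valid test that is unchanged when a separate constant vector is added to each replicate has power at most $\alpha$ at every $\mathbb P_\rho$. This applies to any test based on a single series centered at its sample mean.
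\item[(b)] Suppose that a test of $U_t\perp V_t$ has level $\alpha$ for all stationary ergodic processes with values in $\{-1,1\}^2$. Against independent pairs with mean zero and correlation $\rho\in(0,1)$, its power is at most $\alpha(1+\rho)^m$, whatever the length $n$.
\end{enumerate}
\end{proposition}

\section{Application to learning local directed acyclic graphs}\label{sec:dag}

Suppose that the covariance matrix of the window is nonsingular, and let $\cT$ contain all tuples of at most $d$ window coordinates. Then $K\le2\{p(q+1)\}^d$. Theorem~\ref{thm:valid} is simultaneous, so it applies to hypotheses that an algorithm selects from $\cT$ after looking at the data. Its guarantee holds even if the lag $q$ is wrong, some variables are unobserved or faithfulness fails.

For recovery of the graph we use Theorem~1 of Deng, Geng and Li (2013). It concerns a stationary ergodic process that is Markov and faithful to a time-invariant DAG of lag $q$. It states that, when all queries are answered correctly, tsPCD-PCD returns the true edges around the target to the prescribed depth, oriented as in the Markov equivalence class. Let $\rho_{\min}$ be a lower bound on the nonzero values of $|\rho_\tau|$, $\tau\in\cT$. Call the sample \emph{sufficient} if $3\max_\tau w_\tau<\rho_{\min}$.

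\begin{corollary}\label{cor:dag}
\begin{enumerate}
\item[(a)] For all $m$, $n$ and $p$, the probability that the sample is sufficient and some hypothesis in $\cT$ is decided wrongly is at most $\alpha$. Under the conditions of the theorem just quoted, the same bound holds for the probability that the sample is sufficient, tsPCD-PCD makes queries only in $\cT$, and its output is wrong.
\item[(b)] Fix $\alpha$ and $d$. Suppose that $\|R_\tau(h)\|\le r_h$ with $\sum r_h<\infty$, and that $\log\{p(q+1)\}=o(N^{1/8})$. There is a constant $C_1$, depending only on $\alpha$, $d$ and $(r_h)$, such that the sample is sufficient with probability tending to one if
\[
mn\ge C_1\,\rho_{\min}^{-2}\log\{p(q+1)\}.
\]
\end{enumerate}
\end{corollary}

Given $\rho_{\min}$, sufficiency is computed from the data alone. The sequence $(r_h)$ determines how soon it is reached, but it is not used by the procedure and plays no part in the error bound.

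\section{Discussion}\label{sec:disc}

For stationary Gaussian series, assumptions on the decay of dependence are not needed to make conditional independence tests valid. They are needed only for power, and under the classical assumption the valid test matches the CLRT to first order. The number of replicates determines how small a familywise level can be afforded. The two transitions occur at $\alpha=n^{-m/4}$ and $\alpha=n^{-m/2}$.

These results establish what is possible, and they do not yet give a practical replacement for the CLRT. The constant $C_0$ can be traced through the proofs, but we have not evaluated or optimized it, and we report no simulations. The penalty in (\ref{eq:w}) decays slowly, and at the sample sizes of typical gene expression studies we expect the tests to reject nothing. We have also assumed replicates of equal length and conditioning sets of bounded size, and a logarithmic gap remains in Theorem~\ref{thm:limit}(b). Proposition~\ref{prop:need}(b) rules out an analogue for unrestricted categorical series. We do not know how far the results extend among continuous non-Gaussian processes.

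\appendix
\section{Proofs}

Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $d$, and $C$ may change from line to line. An integral sign without limits means $(2\pi)^{-1}\int_0^{2\pi}d\omega$. Sums over $h$ without limits run over $|h|<n$. The probability space is enlarged when necessary. We use three standard facts.

\begin{enumerate}
\item[(F1)] If $Y$ is an $a$-Lipschitz function of a standard normal vector, then $\Pr(|Y-\E Y|>t)\le2e^{-t^2/(2a^2)}$ [Boucheron, Lugosi and Massart (2013), Theorem 5.6]. Integration gives $\E|Y-\E Y|^4\le16a^4$.
\item[(F2)] A polynomial $Y$ of degree at most two in Gaussian variables, or an $L^2$ limit of such polynomials, satisfies $\|Y\|_{L^x}\le(x-1)\|Y\|_{L^2}$ for $x\ge2$ [Janson (1997), Theorem 5.10]. By Minkowski's inequality this extends to the Euclidean norm of a vector $Y$ of such variables. Markov's inequality then gives $\Pr\{|Y|>ex(\E|Y|^2)^{1/2}\}\le e^{-x}$.
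\item[(F3)] A continuous martingale started at zero is a Brownian motion evaluated at the quadratic variation of the martingale [Revuz and Yor (1999), Chapter V, Section 1].
\end{enumerate}

For a given tuple, let $\Sigma$ be the covariance matrix of $(\xi_1',\ldots,\xi_n')'$ and put $\kappa=\|\Sigma\|_{\op}\ge1$. With $J_j(\omega)=n^{-1/2}\sum_t\xi_t^{(j)}e^{-\mathrm it\omega}$, define
\[
P(\omega)=\frac1m\sum_{j}J_jJ_j^*=\sum_hG(h)e^{-\mathrm ih\omega},\qquad f(\omega)=\E P(\omega)=\sum_hb_hR(h)e^{-\mathrm ih\omega}.
\]
Define also
\[
A_0^2=\sum_h\|G(h)\|^2=\int\|P\|^2,\qquad A^2=\sum_hb_h^2\|R(h)\|_m^2=\int\|f\|_m^2 .
\]
Let $B^2$ and $\lambda_L$ be the sums defining $A^2$ and $\lambda$, restricted to $|h|\le L$.

When $\hat\Gamma$ is nonsingular, $H=F^{-1}\hat F$ is the Cholesky factor of $G(0)$, and $G(h)=H\hat G(h)H'$. Since $\hat G(0)=I$, we have $\hat A\ge1$. Multiplying out $\hat F=FH$ gives
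\begin{equation}\label{eq:T}
T=\frac{H_{VU}}{H_{VV}},\qquad \hat t=T+\frac{\rho}{\sqrt{1-\rho^2}}\,\frac{H_{UU}}{H_{VV}} .
\end{equation}

\subsection{Bounding the memory from the data}

\begin{lemma}\label{lem:toeplitz}
We have $\max_\omega\|f(\omega)\|_{\op}\le\kappa\le2\max_\omega\|f(\omega)\|_{\op}$. Moreover,
\[
\sum_h\|R(h)\|^2\le3\sum_hb_h\|R(h)\|^2\le6A^2,\qquad \max(1,\lambda)\le A^2\le C\kappa .
\]
\end{lemma}

\begin{proof}
The matrix $f(\omega)=\E J_1J_1^*$ is a compression of $\Sigma$, so $\|f(\omega)\|_{\op}\le\kappa$.

For $l=1,\ldots,n$, change the sign of $\xi_t$ for all $t>l$, and average the $n$ resulting covariance matrices. Block $(t,t')$ of $\Sigma$ is thereby multiplied by $1-2|t-t'|/n=2b_{t-t'}-1$. The average is positive semidefinite. Hence $\Sigma\preceq2\Sigma_b$, where $\Sigma_b$ has blocks $b_{t-t'}R(t-t')$. The matrix $\Sigma_b$ is block Toeplitz with symbol $f$, so $\|\Sigma_b\|_{\op}\le\max_\omega\|f(\omega)\|_{\op}$. This proves the upper bound on $\kappa$. It also gives
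\[
n\sum_hb_h\|R(h)\|^2=\tr\Sigma^2\le2\tr(\Sigma\Sigma_b)=2n\sum_hb_h^2\|R(h)\|^2\le2nA^2 .
\]

Next, if a positive semidefinite matrix has diagonal blocks $\Sigma_1,\Sigma_2$ and off-diagonal block $\Sigma_{12}$, then
\begin{equation}\label{eq:block}
2\|\Sigma_{12}\|^2\le\|\Sigma_1\|^2+\|\Sigma_2\|^2 .
\end{equation}
Indeed, changing the sign of $\Sigma_{12}$ preserves positive semidefiniteness, and the product of the two matrices has nonnegative trace. Apply this to the covariance matrix of $\xi_1,\ldots,\xi_{2n}$, split into halves. Its lower off-diagonal block contains $R(h)$ exactly $h$ times for $1\le h<n$. Therefore
\[
\sum_h|h|\,\|R(h)\|^2\le2\|\Sigma\|^2=2n\sum_hb_h\|R(h)\|^2 .
\]
Since $1=b_h+|h|/n$, the first inequality in the display of the lemma follows.

Finally, $A\ge1$ because $R(0)=I$, and $\lambda\le A^2$ because $|\psi(Y)|\le\|Y\|^2/2$. Also $A^2\le(1+d)\tr\Sigma^2/n\le(1+d)d\kappa$.
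\end{proof}

\begin{lemma}\label{lem:peak}
Let $\kappa_*=\max_{\tau\in\cT}\kappa_\tau$ and $0<\delta<1/2$. With probability at least $1-2\delta$, either some $\hat\Gamma_\tau$ is singular or
\[
\kappa_*\le22\,\delta^{-2/m}\log(2/\delta)\,\hat M .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:toeplitz} there are a tuple, a frequency $\omega$ and a complex unit vector $v$, all nonrandom, with $v^*f(\omega)v\ge\kappa_*/2$. We use only this triple, so no union bound over $\cT$ is needed.

A nonnegative Gaussian quadratic form with mean one can be written as $Y=\sum\mu_ig_i^2$, where the $g_i$ are independent standard normal, $\mu_i\ge0$ and $\sum\mu_i=1$. For $t>0$,
\[
\E e^{-tY}=\prod_i(1+2t\mu_i)^{-1/2}\le(1+2t)^{-1/2},
\]
and Jensen's inequality gives $\E e^{Y/4}\le\sqrt2$.

The ratio $v^*P(\omega)v/v^*f(\omega)v$ is an average of $m$ independent forms of this kind. Chernoff's bound with $t=1/(2y)$ shows that it is at most $y$ with probability at most $(ey)^{m/2}$. Take $y=\delta^{2/m}/e$. The variable $v^*G(0)v$ is also such a form, so it exceeds $4\log(2/\delta)$ with probability at most $\delta$.

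When every $\hat\Gamma_\tau$ is nonsingular, the definition of $\hat M$ gives $P(\omega)\preceq\hat MG(0)$. Outside the two exceptional events we then have
\[
\frac{\delta^{2/m}}{e}\,\frac{\kappa_*}{2}\le v^*P(\omega)v\le\hat M\,v^*G(0)v\le4\hat M\log(2/\delta).
\]
The lemma follows because $8e<22$.
\end{proof}

\subsection{Deviation bounds for one tuple}

In this subsection $x\ge2$ is arbitrary.

\begin{lemma}\label{lem:energy}
We have $A^2\le\E A_0^2\le2A^2$ and $\E A_0^2\le A^2+2(\sum_h\|R(h)\|)^2/N$. With probability at least $1-2e^{-x}$,
\[
\bigl|A_0^{1/2}-(\E A_0^2)^{1/4}\bigr|\le C(x\kappa/\sqrt N)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\tilde f=\E J_1J_1'$, with no complex conjugation. The formula for Gaussian fourth moments gives $\E|J_1|^4=(\tr f)^2+\|f\|^2+\|\tilde f\|^2$. Hence
\[
\E\|P\|^2=\|f\|^2+\frac{\E|J_1|^4-\|f\|^2}{m}=\|f\|_m^2+\frac{\|\tilde f\|^2}{m}.
\]
Since $\|\tilde f\|\le\E|J_1|^2=\tr f$, integration gives $A^2\le\E A_0^2\le2A^2$. The trigonometric polynomial $\tilde f=n^{-1}\sum_{t,t'}R(t-t')e^{-\mathrm i(t+t')\omega}$ has fewer than $2n$ coefficients, each of norm at most $\sum_h\|R(h)\|/n$. Parseval's identity gives the second upper bound.

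Let $y$ be the vector of all the $\xi_t^{(j)}$. The quantity $A_0^{1/2}$ is the $L^4$ norm, over $\omega$, of the Schatten 4-norm of the matrix $m^{-1/2}(J_1,\ldots,J_m)$. It is therefore a seminorm in $y$. It satisfies
\[
A_0^2\le\Bigl(\max_\omega\tr P\Bigr)\int\tr P\le|y|^2\cdot\frac{|y|^2}{N}.
\]
Writing $y=(I_m\otimes\Sigma^{1/2})g$ with $g$ standard normal, we see that $A_0^{1/2}$ is a $(\kappa/\sqrt N)^{1/2}$-Lipschitz function of $g$. The two statements in (F1) complete the proof.
\end{proof}

Consider the following sequences of matrices, indexed by $|h|\le L$ and given the Euclidean norm:
\[
\zeta=\bigl(b_h^{1/2}R(h)\bigr),\qquad \zeta^0=\bigl(b_h^{-1/2}G(h)\bigr),\qquad\hat\zeta=\bigl(b_h^{-1/2}\hat G(h)\bigr).
\]
Lemma~\ref{lem:toeplitz} gives $\|\zeta\|^2\le2A^2$.

\begin{lemma}\label{lem:lags}
We have $\E\|\zeta^0-\zeta\|^2\le CA^2(L+1)/N$. With probability at least $1-2e^{-x}$,
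\[
\|G(0)-I\|\le CxA/\sqrt N,\qquad\|\zeta^0-\zeta\|\le CxA\sqrt{(L+1)/N}.
\]
\end{lemma}

\begin{proof}
For any coordinates $i$ and $i'$,
\[
\Var G_{ii'}(h)=\frac1{mn^2}\sum_{|l|<n-|h|}(n-|h|-|l|)\bigl\{R_{ii}(l)R_{i'i'}(l)+R_{ii'}(l+h)R_{i'i}(l-h)\bigr\}.
\]
Every lag in this sum is less than $n$ in absolute value. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:toeplitz}, the variance is at most $12b_hA^2/N$. Sum over coordinates and lags, and apply (F2) twice.
\end{proof}

\begin{lemma}\label{lem:normal}
There is a standard normal variable $g$ such that, with probability at least $1-5e^{-x}$,
\[
\bigl|\sqrt N\,G_{VU}(0)-\sqrt\lambda\,g\bigr|\le Cx(A\kappa/\sqrt N)^{1/2}.
\]
\end{lemma}

\begin{proof}
The variable $Q=\sqrt N\,G_{VU}(0)$ is a Gaussian quadratic form with mean zero. Thus $Q=\sum\mu_i(g_i^2-1)$, where the $g_i$ are independent standard normal, $2\sum\mu_i^2=\lambda$ and $|\mu_i|\le\mu:=\kappa/(2\sqrt N)$. The case $\lambda=0$ is trivial, so let $\lambda>0$.

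Write $g_i=W_i(1)$ for independent Brownian motions $W_i$, and apply (F3) to the martingale $\sum\mu_i\{W_i(t)^2-t\}$. This gives a Brownian motion $W$ with
\[
Q=W(\Theta),\qquad\Theta=4\sum_i\mu_i^2\int_0^1W_i(t)^2\,dt .
\]
Here $\E\Theta=\lambda$ and $\Var\Theta=\frac{16}3\sum\mu_i^4\le4\lambda\mu^2$. By (F2), $|\Theta-\lambda|\le v:=2ex\mu\sqrt\lambda$ except with probability $e^{-x}$.

Apply the maximal inequality for Brownian motion on each side of the fixed time $\lambda$. Except with probability $4e^{-x}$, it gives $|W(t)-W(\lambda)|\le\sqrt{2xv}$ for all $t\ge0$ with $|t-\lambda|\le v$. Take $g=W(\lambda)/\sqrt\lambda$ and use $\sqrt\lambda\le A$.
\end{proof}

The next lemma combines these bounds. Its third inequality is the observable bound on the error of the lag-window estimate.

\begin{lemma}\label{lem:master}
There is $c>0$ with the following property. Let $k$ be a nonrandom number such that
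\[
x^2(\kappa+\sqrt L)/\sqrt N\le k\le c\sqrt N .
\]
With probability at least $1-9e^{-x}$, the matrix $\hat\Gamma$ is nonsingular, $\|H-I\|\le1/5$, and
\begin{align}
|\sqrt N\,T-\sqrt\lambda\,g|&\le C(k+\sqrt{Ak}),\label{eq:m1}\\
A&\le C(\hat A+k),\label{eq:m2}\\
\sqrt\lambda&\le\hat\lambda_+^{1/2}+C\bigl\{k+\hat A(k\wedge1)^{1/8}+\hat A\hat D^{1/4}\bigr\}.\label{eq:m3}
\end{align}
If $k\le1$, then on the same event
\begin{equation}\label{eq:m4}
|\hat\lambda-\lambda_L|+|\hat B^2-B^2|\le CkA^2,\qquad
\hat A^{1/2}\le(1+Ck)\bigl\{(\E A_0^2)^{1/4}+C\sqrt k\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
We work on the events of Lemmas~\ref{lem:energy}--\ref{lem:normal}. Put $\varepsilon=\|G(0)-I\|$. Since $A^2\le C\kappa$ and $\kappa\ge1$,
\[
\varepsilon^2\le Cx^2\kappa/N\le Ck/\sqrt N\le Cc,\qquad\varepsilon\le Ck .
\]
The Cholesky factorization is smooth near $I$. For small $c$, therefore, $G(0)$ is nonsingular and $\|H-I\|+\|H^{-1}-I\|\le C\varepsilon\le1/5$. The equation $HH'=G(0)$ and (\ref{eq:T}) now give
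\[
|T-G_{VU}(0)|\le C\varepsilon^2\le Ck/\sqrt N .
\]
Together with Lemma~\ref{lem:normal}, this proves (\ref{eq:m1}).

We have $A_0\le\|H\|_{\op}^2\hat A\le(1+\varepsilon)\hat A$. Lemma~\ref{lem:energy} thus gives
\begin{equation}\label{eq:AA}
A^{1/2}\le\{(1+\varepsilon)\hat A\}^{1/2}+C\sqrt k,
\end{equation}
which implies (\ref{eq:m2}). If $k>1$, then (\ref{eq:m3}) follows from (\ref{eq:m2}) and $\sqrt\lambda\le A$.

Now let $k\le1$. Lemma~\ref{lem:lags} gives $\|\zeta^0-\zeta\|\le CkA$. Since $\hat\zeta_h=H^{-1}\zeta_h^0(H^{-1})'$, we also have $\|\hat\zeta-\zeta^0\|\le C\varepsilon\|\zeta^0\|\le CkA$. The quantities $\lambda_L=\sum_{|h|\le L}\psi(\zeta_h)$ and $B^2=\sum_{|h|\le L}b_h\|\zeta_h\|_m^2$ are quadratic forms in $\zeta$ of norm at most $1+d$. The statistics $\hat\lambda$ and $\hat B^2$ are the same forms evaluated at $\hat\zeta$. This proves the first part of (\ref{eq:m4}). The second part follows from $\hat A\le\|H^{-1}\|_{\op}^2A_0$ and Lemma~\ref{lem:energy}.

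Because $\hat A\ge1$, inequality (\ref{eq:AA}) gives $A^2\le(1+C\sqrt k)\hat A^2$. Hence
\[
\sum_{L<|h|<n}b_h^2\|R(h)\|^2\le A^2-B^2\le\hat A^2-\hat B^2+C\sqrt k\,\hat A^2\le\hat A^2(\hat D+C\sqrt k).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:toeplitz},
\[
|\lambda-\lambda_L|\le\Bigl(\sum_h\|R(h)\|^2\Bigr)^{1/2}\Bigl(\sum_{L<|h|<n}b_h^2\|R(h)\|^2\Bigr)^{1/2}\le C\hat A^2(\hat D^{1/2}+k^{1/4}).
\]
Combining this with (\ref{eq:m4}) and taking square roots proves (\ref{eq:m3}).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}

We divide the level $\alpha$ in a way that depends on the unknown law. This is allowed because the division is used only in the analysis. Define the nonrandom numbers
\[
k_0=\frac{\ell^2(\kappa_*+\sqrt L)}{\sqrt N},\quad\eta=(k_0\wedge1)^{1/8},\quad\delta=\frac{\alpha\eta}8,\quad x=\ell+\log\frac4\eta,\quad k=\frac{4k_0}{\eta^2},
\]
and define $y$ by $2K\bar\Phi(y)=\alpha(1-\eta/2)$. Then
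\begin{equation}\label{eq:budget}
2\delta+9Ke^{-x}+2K\bar\Phi(y)=\alpha .
\end{equation}
Since $\ell>2$, we have $2\le x\le2\ell/\eta$. Thus $k\ge x^2(\kappa_\tau+\sqrt L)/\sqrt N$ for every $\tau$. The normal hazard rate exceeds $1/2$ on $[0,\infty)$, and $e^{-\eta}\le1-\eta/2$, so $y\le z+2\eta$.

Let $\mathcal E$ be the event of Lemma~\ref{lem:peak}. Both assertions are trivial when the $w_\tau$ are infinite, so consider an outcome in $\mathcal E$ for which every $\hat\Gamma_\tau$ is nonsingular. We have $\delta^{-2/m}\le64\alpha^{-2/m}\eta^{-2}$ and $\log(2/\delta)\le x\le2\ell/\eta$. It follows that $k_0\le C\eta^{-3}\hat k$, and hence that $\eta^{11}\le C\hat k$.

If $k_0\ge1$, then $\eta=1$ and $k\le C\hat k$. If $k_0<1$, then $k=4\eta^6$. In both cases
\begin{equation}\label{eq:obs}
k\le C(\hat k+\eta^6),\qquad \eta+(k\wedge1)^{1/8}\le C\eta^{3/4}\le C(\hat k\wedge1)^{1/16},
\end{equation}
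where the last step uses $3/44>1/16$.

Suppose first that $k>c\sqrt N$. If $C_0$ is large enough, (\ref{eq:obs}) forces $C_0(1+\hat k)>\sqrt N$. All the $w_\tau$ are then infinite on $\mathcal E$, which has probability at least $1-\alpha$.

Suppose now that $k\le c\sqrt N$. Intersect $\mathcal E$ with the events of Lemma~\ref{lem:master} and the events $|g_\tau|\le y$, for all $\tau\in\cT$. By (\ref{eq:budget}), the intersection has probability at least $1-\alpha$. On it, for every tuple,
\[
\sqrt N\,|T|\le z\sqrt\lambda+2\eta A+C(k+\sqrt{Ak}).
\]
Because $\hat A\ge1$, we have $(\hat Ak)^{1/2}\le k+\hat A(k\wedge1)^{1/2}$. Using this together with (\ref{eq:m2}), (\ref{eq:m3}) and (\ref{eq:obs}), we obtain
\[
\sqrt N\,|T|\le z\hat\lambda_+^{1/2}+C(1+z)\bigl\{\hat k+\hat A(\hat k\wedge1)^{1/16}+\hat A\hat D^{1/4}\bigr\}.
\]
Since $z\ge\bar\Phi^{-1}(1/4)>0.6$, the right side is at most $\sqrt N\,w$ when $C_0$ is large enough. This proves (a).

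If also $|\hat t|\le w$, then (\ref{eq:T}) and $\|H-I\|\le1/5$ give $|\rho|\le2wH_{VV}/H_{UU}\le3w$. This proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:power}}

\emph{Part (a).} Let $\Sigma^{ii'}$ be the $n\times n$ cross-covariance matrix of coordinates $i$ and $i'$ of $\xi$. Then $\Var G_{ii}(0)=2\|\Sigma^{ii}\|^2/(mn^2)$, and (\ref{eq:block}) gives $\|\Sigma\|^2\le d\sum_i\|\Sigma^{ii}\|^2$. Hence, for every tuple,
\[
1\le A^2\le(1+d)\|\Sigma\|^2/n\le CN\Delta^2 .
\]
Since $\Delta\to0$, we have $H\to I$ in probability. The moment bounds in Lemmas~\ref{lem:energy} and \ref{lem:lags} then give $\hat A=O_P(A)$ and $\hat\lambda=O_P(A^2)$. The Cauchy--Schwarz inequality gives $\hat M\le\sqrt{2n}\max_\tau\hat A_\tau$, so $\hat k=O_P(\sqrt N\Delta)$. The critical values are therefore finite with probability tending to one, and they are $O_P(\Delta)$.

For a fixed process and family, $m\Delta^2$ depends only on $n$ and is bounded. If the process is ergodic, it tends to zero as $n\to\infty$ by the mean ergodic theorem. Thus $\Delta\to0$ as $mn\to\infty$.

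\emph{Parts (b) and (c).} In (b), put $r_h=\max_\tau\|R_\tau(h)\|$. Constants may now depend on $(r_h)$. In both parts $\sum_{h\in\mathbb Z}r_h^2<\infty$. Hence the $A_\tau$ are bounded, and $\sigma_n=\sum_{|h|<n}r_h$ satisfies $\kappa_*\le\sigma_n=o(\sqrt N)$.

Put $k=x^2(\sigma_n+\sqrt L)/\sqrt N$. In (b), let $x\to\infty$ so slowly that $k\to0$. In (c), take $x=\ell+\log N$, which also gives $k\to0$. In both cases $Ke^{-x}\to0$, so with probability tending to one the conclusions of Lemma~\ref{lem:master} hold for all tuples. The assertion about $T_\tau$ follows from (\ref{eq:m1}).

Uniformly in $\tau$, Lemma~\ref{lem:energy} gives $\E A_0^2-A^2\le2\sigma_n^2/N\to0$. Also
\[
A^2-B^2+|\lambda-\lambda_L|\le C\sum_{L<|h|<n}r_h^2\to0,
\]
because either the sum is empty or $L=\lfloor N^{1/4}\rfloor$. By (\ref{eq:m4}), $\hat A^2\le\hat B^2+o(1)$, $\hat A=O(1)$ and $\hat\lambda=\lambda+o(1)$, uniformly in $\tau$ on the event above. In particular $\max_\tau\hat D_\tau\to0$ in probability.

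It remains to bound $\hat k$. On the same event, $\hat M\le2\max_\tau M_\tau$, where $M=\max_\omega\tr P(\omega)$. The function $\tr P$ is a nonnegative trigonometric polynomial of degree less than $n$. By Bernstein's inequality its derivative is at most $nM$ in absolute value, so $\tr P\ge M/2$ on an interval of length $1/n$. For each $\omega$, $\tr P(\omega)$ is a nonnegative Gaussian quadratic form, and Minkowski's inequality gives $\|\tr P(\omega)\|_{L^\nu}\le2\nu\tr f(\omega)$ for $\nu\ge2$. Therefore
\[
\E M^\nu\le2\pi n\,2^\nu\int\E(\tr P)^\nu\le(C\nu)^\nu\,n\,\kappa^{\nu-2}A^2 .
\]

In (b), take $\nu=3$. Then $\E(M/\sqrt N)^3\le C\kappa/\sqrt N\to0$, so $\hat k=o_P(1)$. In (c), $\kappa_*$ is bounded. Taking $\nu=2+\log(nK)$ and summing over $\tau$ gives $\max_\tau M_\tau=O_P(\nu)$. Hence
\[
\hat k=O_P(\pi_N)+O(\ell^3N^{-3/8})=O_P(\pi_N)+o(1).
\]
In every case considered, $(1+\hat k)/\sqrt N\to0$ in probability, so the critical values are finite with probability tending to one. Substitution in (\ref{eq:w}) completes the proof. \qed

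\subsection{Proof of Theorem~\ref{thm:limit}}

Let $\sigma_U^2$ and $\sigma_V^2$ be the conditional variances of $U_t$ and $V_t$ given $S_t$ under $\mathbb P_\rho$. Put
\[
v=\sqrt{|\rho|}\,\bigl(0,\ldots,0,\sigma_U,-\operatorname{sign}(\rho)\sigma_V\bigr)'.
\]
The matrix $\Gamma+vv'$ has zero partial correlation, and $v'\Gamma^{-1}v=2|\rho|/(1-|\rho|)$. Let $\mathbb Q$ be the law obtained from $\mathbb P_\rho$ by adding $g_jv$ to every observation in replicate $j$, where the $g_j$ are standard normal and independent of each other and of the data.

Replacing each $g_j$ by a stationary AR(1) series of unit variance gives an ergodic null law. As the autoregressive coefficient tends to one, the covariance matrix of the sample converges to its nonsingular value under $\mathbb Q$, so the laws converge in total variation. A valid test therefore rejects with probability at most $\alpha$ under $\mathbb Q$.

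The covariance matrix of the sample under $\mathbb Q$ dominates that under $\mathbb P_\rho$, and the ratio of their determinants is $(1+nv'\Gamma^{-1}v)^m$. Hence $d\mathbb P_\rho/d\mathbb Q\le(1+nv'\Gamma^{-1}v)^{m/2}$ everywhere. This proves (\ref{eq:bound}), which implies (c) and the negative assertion in (b).

For the negative assertion in (a), compare $\mathbb P_{\rho_n}$ with the temporally independent null law obtained by setting $F_{VU}$ to zero. With $\theta=\rho_n/\sqrt{1-\rho_n^2}$, the log likelihood ratio is
\[
\Lambda=\sum_{j,t}\bigl\{\theta^2(\xi^{(j)}_{t,U})^2/2+\theta\,\xi^{(j)}_{t,U}\xi^{(j)}_{t,V}\bigr\}.
\]
Under $\mathbb P_{\rho_n}$, its mean is at most $\{(1-\epsilon)^2+o(1)\}\gamma\log n$ and its variance is $O(\log n)$. For any $u$, the power of a level $\alpha$ test is at most $\alpha e^u+\mathbb P_{\rho_n}(\Lambda>u)$. With $u=(1-\epsilon)\gamma\log n$, both terms tend to zero.

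For the positive assertions, note that under $\mathbb P_{\rho_n}$ we have $R(h)=0$ for $h\ne0$ and $\lambda=1$. Also $z\sim\sqrt{2\gamma\log n}$, and (\ref{eq:T}) gives $\hat t=\theta\{1+o_P(1)\}+O_P(N^{-1/2})$. The quantity $\pi_N$ has order $n^{2\gamma/m-1/2}\log^4n$. By Theorem~\ref{thm:power}(c),
\[
w=\{1+o_P(1)\}\sqrt{2\gamma\log n/N}\quad\text{in (a)},\qquad w=O_P(n^{2\gamma/m-1}\log^{9/2}n)\quad\text{in (b)}.
\]
In both cases $|\hat t|>w$ with probability tending to one. \qed

\subsection{Proofs of Proposition~\ref{prop:need} and Corollary~\ref{cor:dag}}

A test with the invariance in Proposition~\ref{prop:need}(a) has the same rejection probability under $\mathbb P_\rho$ as under the law $\mathbb Q$ constructed above. That probability is at most $\alpha$.

For Proposition~\ref{prop:need}(b), start from the alternative. For each replicate, run an independent stationary Markov chain on $\{0,1\}$ with positive transition probabilities and stationary mass $\rho/(1+\rho)$ on state~1. While the chain is in state~1, replace $V_t$ by $-U_t$. The new process is stationary and ergodic, with $\E U_t=\E V_t=\E U_tV_t=0$. Thus $U_t\perp V_t$. As the switching probabilities tend to zero, the probability that all $m$ chains remain in state~0 throughout the sample tends to $(1+\rho)^{-m}$. Given this event, the data follow the alternative. Hence $\alpha$ is at least $(1+\rho)^{-m}$ times the power. \qed

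\medskip
On the event of Theorem~\ref{thm:valid}, no true hypothesis is rejected. If the sample is also sufficient, every accepted hypothesis has $|\rho_\tau|<\rho_{\min}$ and is therefore true. All decisions are then correct, and Corollary~\ref{cor:dag}(a) follows. In Corollary~\ref{cor:dag}(b) we have $\pi_N\to0$, $\lambda_\tau\le\sum r_h^2$ and $z^2\le2\log(K/\alpha)$. The assertion follows from Theorem~\ref{thm:power}(c) and $K\le2\{p(q+1)\}^d$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} \textbf{59} 817--858.

Bartlett, M. S. (1935). Some aspects of the time-correlation problem in regard to tests of significance. \emph{J. Roy. Statist. Soc.} \textbf{98} 536--543.

Berger, R. L. and Boos, D. D. (1994). $P$ values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} \textbf{89} 1012--1016.

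Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford Univ. Press.

Deng, W., Geng, Z. and Li, H. (2013). Learning local directed acyclic graphs based on multivariate time series data. \emph{Ann. Appl. Stat.} \textbf{7} 1663--1683.

Dou, L. (2024). Optimal HAR inference. \emph{Quant. Econ.} \textbf{15}.

Hannan, E. J. (1976). The asymptotic distribution of serial covariances. \emph{Ann. Statist.} \textbf{4} 396--399.

Harris, K. D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Hsu, D., Kontorovich, A. and Szepesv\'ari, C. (2015). Mixing time estimation in reversible Markov chains from a single sample path. In \emph{Advances in Neural Information Processing Systems} \textbf{28}.

Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge Univ. Press.

Milh{\o}j, A. (1981). A test of fit in time series models. \emph{Biometrika} \textbf{68} 177--187.

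M\"uller, U. K. (2014). HAC corrections for strongly autocorrelated time series. \emph{J. Bus. Econom. Statist.} \textbf{32} 311--322.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. \emph{Econometrica} \textbf{55} 703--708.

P\"otscher, B. M. (2002). Lower risk bounds and properties of confidence sets for ill-posed estimation problems with applications to spectral density and persistence estimation, unit roots, and estimation of long memory parameters. \emph{Econometrica} \textbf{70} 1035--1065.

P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} \textbf{207} 406--431.

P\"otscher, B. M. and Preinerstorfer, D. (2019). Further results on size and power of heteroskedasticity and autocorrelation robust tests, with an application to trend testing. arXiv:1708.08688.

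Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} \textbf{32} 261--358.

Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

Runge, J. (2020). Discovering contemporaneous and lagged causal relations in autocorrelated nonlinear time series datasets. arXiv:2003.03685.

Shi, J. and Shah, R. D. (2026). Conditional independence testing in time series. arXiv:2609.20772.

Spirtes, P., Glymour, C. and Scheines, R. (2000). \emph{Causation, Prediction, and Search}, 2nd ed. MIT Press.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} \textbf{28} 756--778.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. \emph{Ann. Statist.} \textbf{40} 466--493.

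Yuan, A. E. and Shou, W. (2024). A rigorous and versatile statistical test for correlations between stationary time series. \emph{PLoS Biol.} \textbf{22}.

Yule, G. U. (1926). Why do we sometimes get nonsense-correlations between time-series? \emph{J. Roy. Statist. Soc.} \textbf{89} 1--63.

\endgroup
\end{document}
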